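# Exact Minimax Posterior Contraction of Bayesian PINNs with Unequal Samples and in $H^2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an elliptic Dirichlet problem in dimension $d\ge2$ whose solution is $\beta$-Hölder, with $n_1$ noisy observations of the source and $n_2$ noisy observations of the boundary values. We construct a prior on a single sparse network of fixed depth that does not depend on $\beta$. For polynomially comparable $n_1,n_2$, its posterior contracts at the minimax rate in the PINN-loss and in $H^2(\Omega)$ simultaneously, with no logarithmic factor. The minimax $H^2$ rate is shown to be
$$n_1^{-\frac{\beta-2}{d+2(\beta-2)}}+n_2^{-\frac{\beta-3/2}{d-1+2\beta}}.$$
This sharpens the main theorem of Zhao and Lu (2026) and answers two of their questions. The key step is an approximation theorem: a solution of the homogeneous equation whose boundary values are described by $N$ bits can be reproduced very accurately by a network with about $N/\log N$ nonzero weights.

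## 1 Introduction

Physics-informed neural networks (PINNs) fit a network to the residuals of a differential equation and its boundary condition [17]. When the source and the boundary values are measured with noise, a prior on the weights turns this fit into a posterior distribution over solutions [21]. It is then natural to ask how quickly the posterior concentrates, and in which norm.

Zhao and Lu [23] treated $n$ interior and $n$ boundary observations. For a spike-and-slab prior, they obtained the adaptive rate $n^{-(\beta-2)/(d+2(\beta-2))}\sqrt{\log n}$ in the norm induced by the PINN-loss. They asked whether the optimal rate can be reached when the two sample sizes differ, and whether the same measurements give an optimal rate in $H^2(\Omega)$.

The usual contraction theory does not answer either question. It bounds the sum of the two squared residuals, each weighted by its sample size, by the complexity of the whole network. If boundary data are scarce, the complexity needed for the source is then charged to the small boundary sample. Moreover, an $L^2$ boundary residual does not control the $H^2$ error.

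### 1.1 Summary of contribution

1. **Unequal samples.** A Bayesian PINN attains the exact two-sample minimax rate in the PINN-loss, adaptively in $\beta$ (Theorem 3.1).
2. **The $H^2$ norm.** The same posterior contracts in $H^2(\Omega)$ at a rate that we prove is minimax (Theorems 3.1 and 3.6). For $n_1=n_2$, the boundary term dominates exactly when $\beta>2+d/4$.
3. **No logarithm for the original prior.** For $n_1=n_2$, the factor $\sqrt{\log n}$ also disappears for the prior of [23], conditioned on a bounded source (Theorem 3.3).

Our prior is an unstructured spike-and-slab prior multiplied by explicit penalties. Neither the prior nor the likelihood involves solving the PDE.

### 1.2 Related work

**Convergence analysis of PINNs.** Lu et al. [12] proved minimax $H^2$ rates for point estimators that satisfy a homogeneous boundary condition exactly. An $L^2$ boundary penalty alone controls only the $H^{1/2}$ error [14]. Bonito et al. [1] use stronger discrete boundary norms for optimal recovery from noiseless data, and $H^2$ bounds for boundary-adapted PINNs are studied in [19].

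**Bayesian neural networks and posterior contraction.** Polson and Ročková [16] proved near-minimax contraction for spike-and-slab networks in regression. Adaptive rates without logarithms are known for suitable series priors [4, 8]. We save the logarithm by reusing subnetworks. That device comes from the circuit constructions of Shannon and Lupanov [13], and Yarotsky [22] applied it to ReLU approximation of univariate Lipschitz functions. We also use priors on finite nets [5] and a shift of the prior, as in semiparametric Bayesian theory [2].

**Bayesian PINNs.** The closest work after [23] is by Oguadimma [15], who allows unequal samples. That paper fits independent Bayesian networks to the source and the boundary values, and pushes their posteriors through the exact solution operator. It obtains the two-sample rate in the PINN-loss up to logarithmic factors. We remove those factors and obtain the minimax $H^2$ rate. We also keep the PINN formulation, in which one network represents the solution and both samples act on the same weights.

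## 2 Preliminaries

### 2.1 Notation

Put
$$n=\max(n_1,n_2),\qquad \bar n=\min\big(n_2,\,n_1^{d/(d-1)}\big),\qquad \omega=n_2/\bar n\ge1 .$$
Constants $c,C$ may change between lines. They never depend on the sample sizes or on the particular solution in the Hölder ball. All estimates are for sufficiently large $n$. Hölder norms are defined as in [23].

**Networks.** A network $u_\theta$ of depth $L$ alternates $L$ affine maps with the activation $\sigma_3(x)=\max(x,0)^3$. We write $S(\theta)$ for its number of nonzero parameters.

### 2.2 Elliptic PDEs

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded domain with smooth boundary $\Gamma$. After rescaling, $\bar\Omega\subset(-\frac14,\frac14)^d$. Consider
$$\mathcal Lu:=-\operatorname{div}(A\nabla u)+Vu=f\ \text{ in }\Omega,\qquad u=g\ \text{ on }\Gamma,$$
where $A,V\in C^\infty(\bar\Omega)$, $A$ is uniformly elliptic and $V>0$ on $\bar\Omega$. The solution $u^*$ belongs to
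$$\mathcal U_\beta=\{u:\|u\|_{C^\beta(\bar\Omega)}\le K\},\qquad 2<\beta\le\beta^*.$$
As in [23], $K$ and $\beta^*$ are known and $\beta$ is not. Fix $R$ such that $\|u\|_\infty+\|\mathcal Lu\|_\infty\le R-1$ whenever $\|u\|_{C^2(\bar\Omega)}\le K$.

Let $\mathcal H\phi$ denote the solution with zero source and boundary values $\phi$. We use the standard estimates [6, 11]
$$\|v\|_{H^2(\Omega)}\asymp\|\mathcal Lv\|_{L^2(\Omega)}+\|v\|_{H^{3/2}(\Gamma)},\tag{1}$$
$$\|v\|_{C^s(\bar\Omega)}\le C_s\big(\|\mathcal Lv\|_{C^{s-2}(\bar\Omega)}+\|v\|_{C^s(\Gamma)}\big),\qquad s>2,\ s\notin\mathbb N.\tag{2}$$

### 2.3 Physics-informed neural networks

For fixed $\lambda>0$, the PINN-loss is
$$\mathcal E(u)=\|\mathcal Lu-f\|_{L^2(\Omega)}^2+\lambda\|u-g\|_{L^2(\Gamma)}^2 .$$
The data $\mathcal D$ consist of $(X_i,f(X_i)+\xi_i)$ for $i\le n_1$ and $(Y_j,g(Y_j)+\xi_j')$ for $j\le n_2$. The points are uniform on $\Omega$ and $\Gamma$ respectively, the errors are standard normal, and all these variables are independent.

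### 2.4 Priors

**Base prior.** Take depth $L$ and $n$ neurons in each hidden layer, and let $T$ be the number of parameters. Under $\Pi_0$ the parameters are independent. Each is uniform on $[-n,n]$ with probability $(1+T^2)^{-1}$ and is zero otherwise. This is the spike-and-slab law of [23] with the width and amplitude fixed at $n$.

**Boundary codebooks.** For $m\in\{d-1,d\}$, fix a real Schwartz function $\psi$ on $\mathbb R^m$ such that $\hat\psi=1$ on $\{\frac14\le|\zeta|\le1\}$ and $\operatorname{supp}\hat\psi\subset\{\frac18\le|\zeta|\le2\}$. An *array of level $j$* is a $2^j$-periodic map $c:\mathbb Z^m\to\mathbb R$. Let $Q_0c$ be the constant value of $c$, and put
$$Q_jc(y)=\sum_{k\in\mathbb Z^m}c_k\,\psi(2^jy-k),\qquad j\ge1 .$$

Cover $\Gamma$ by finitely many smooth charts $\kappa_i=(y_i,t_i):O_i\to(-\frac12,\frac12)^d$ with $\Omega\cap O_i=\{t_i>0\}$. Choose $\chi_i\in C_c^\infty(O_i)$ with $\sum_i\chi_i^2=1$ on $\Gamma$. A *boundary array* $c=(c^i)$ consists of one array on $\mathbb Z^{d-1}$ for each chart. It defines the function $Q_j^\Gamma c=\sum_i\chi_i\,(Q_jc^i)\circ y_i$ on $\Gamma$.

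Set $r_0=\lceil\beta^*\rceil+1$, $D_J=2^{J(d-1)}$ and $\alpha_J=(D_J/\bar n)^{1/2}$. For each $J\ge0$ with $D_J\le\bar n$, define the finite set
$$\mathcal G_J=\Big\{\gamma=\alpha_J\sum_{j=0}^J2^{j-J}Q_j^\Gamma z_j:\ z_j\text{ integer arrays of level }j,\ \|z_j\|_\infty\le2^{r_0(J-j)},\ \|\gamma\|_\infty\le R\Big\}.$$

**The prior.** We place a joint prior on the weights and a latent boundary function $\gamma\in\mathcal G_J$:
$$\Pi(d\theta,J,\gamma)\ \propto\ \exp\{-\Lambda\omega D_J-P_\gamma(u_\theta)\}\,\Pi_0(d\theta),\tag{3}$$
$$P_\gamma(u)=n^3\|u-\gamma\|_{C^2(\Gamma)}+n^3\big(\|\mathcal Lu\|_\infty-R\big)_+ .$$
The first term of $P_\gamma$ keeps the trace of the network close to a codeword. The second keeps its source bounded, and it is the only place where $\mathcal L$ enters the prior.

### 2.5 The posterior

The log-likelihood ratio of a candidate source $\phi$ is
$$\ell_1(\phi)=\sum_{i\le n_1}\Big[\xi_i(\phi-f)(X_i)-\tfrac12(\phi-f)^2(X_i)\Big].$$
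Define $\ell_2$ in the same way from the boundary sample. We study the ordinary, untempered posterior
$$\Pi(d\theta,J,\gamma\mid\mathcal D)\ \propto\ e^{\ell_1(\mathcal Lu_\theta)+\ell_2(u_\theta|_\Gamma)}\,\Pi(d\theta,J,\gamma).$$

## 3 Main Results

Define
$$\delta_1=n_1^{-\frac{\beta-2}{d+2(\beta-2)}},\qquad\delta_2=n_2^{-\frac{\beta}{d-1+2\beta}},\qquad\delta_3=n_2^{-\frac{\beta-3/2}{d-1+2\beta}} .$$
Let $\bar\delta_2,\bar\delta_3$ be the last two quantities with $\bar n$ in place of $n_2$. Put $N_1=n_1\delta_1^2$ and $N_2=\bar n\bar\delta_2^2$.

### 3.1 Posterior contraction with rate adaptation

**Theorem 3.1.** *Fix $a\in(0,1]$ and put $\epsilon=a/(2+4\beta^*)$. Let $L\ge L_0(d,a,\beta^*)$ and $\Lambda\ge\Lambda_0(\Omega,a,\beta^*,L)$. For every $\beta\in(2,\beta^*]$ there are constants $M,n_0$ with the following property.*

*Suppose $n\ge n_0$, $\min(n_1,n_2)\ge n^a$ and $u^*\in\mathcal U_\beta$. Then, outside a set of expected posterior mass at most $e^{-n^\epsilon}$,*
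$$\|\mathcal Lu_\theta-f\|_{L^2(\Omega)}\le M\delta_1,\qquad\|u_\theta-g\|_{L^2(\Gamma)}\le M\bar\delta_2,\qquad S(\theta)\le MN_1/\log n,$$
*and*
$$\boxed{\ \mathcal E(u_\theta)\le M(\delta_1^2+\delta_2^2),\qquad\|u_\theta-u^*\|_{H^2(\Omega)}\le M(\delta_1+\delta_3).\ }$$

When $n_2\le n_1^{d/(d-1)}$ we have $\bar\delta_2=\delta_2$. In that range, each residual contracts at the rate it would have if it were estimated on its own.

**Corollary 3.2.** *In the setting of Theorem 3.1, the posterior mean $\bar u$ satisfies, uniformly over $\mathcal U_\beta$,*
$$\mathbb E\,\mathcal E(\bar u)\le C(\delta_1^2+\delta_2^2),\qquad\mathbb E\|\bar u-u^*\|_{H^2(\Omega)}^2\le C(\delta_1^2+\delta_3^2).$$

The next result concerns the prior of [23], which does not depend on the sample size. Its width $W$ is Poisson$(1)$ conditioned to be positive, and its amplitude $B$ is standard exponential. Given these, each of the $T$ parameters is uniform on $[-B,B]$ with probability $(1+T^2)^{-1}$ and is zero otherwise. The output is composed with a bounded cubic spline that is the identity on $[-K-1,K+1]$.

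**Theorem 3.3.** *Let $n_1=n_2=n$, $a=1$ and $L\ge L_0(d,1,\beta^*)$. Use the prior just described, conditioned on $\|\mathcal Lu\|_\infty\le R$. For every $\beta\in(2,\beta^*]$ there is $M$ such that, for large $n$,*
$$\sup_{u^*\in\mathcal U_\beta}\mathbb E\,\Pi\big(\mathcal E(u)>M\delta_1^2\mid\mathcal D\big)\le e^{-n^\epsilon}.$$

**Remark 3.4.** The generalization lemmas in [23, Appendix A.4] assume uniformly bounded second derivatives. Clipping the output bounds the values of a network but not its derivatives. We therefore impose a bound on $\mathcal Lu$ explicitly.

**Remark 3.5.** If a lower bound $\beta\ge\beta_*>2$ is known, arbitrary sample sizes reduce to Theorem 3.1. Take $a=\min\{\frac12,\frac{2(\beta_*-2)}{d+2(\beta_*-2)}\}$ and truncate the larger sample to at most $\min(n_1,n_2)^{1/a}$ points. This does not change the order of either boxed rate. A truncated interior sample still gives $\delta_1\lesssim n_2^{-1/2}$, and a truncated boundary sample is covered by (10) below.

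### 3.2 Minimax lower bound

**Theorem 3.6.** *For $\beta>2$ and large $n_1,n_2$, with the infimum taken over all estimators,*
$$\inf_{\hat u}\sup_{u^*\in\mathcal U_\beta}\mathbb E\|\hat u-u^*\|_{H^2(\Omega)}^2\ge c(\delta_1^2+\delta_3^2).$$

The corresponding lower bound $c(\delta_1^2+\delta_2^2)$ for the PINN-loss is proved in [23, Appendix B.3]. Both boxed rates are therefore minimax up to constants.

**Remark 3.7.** For $n_1=n_2=n$, the minimax $H^2$ rate is $n^{-(\beta-2)/(d+2(\beta-2))}$ if $\beta\le2+d/4$, and $n^{-(\beta-3/2)/(d-1+2\beta)}$ otherwise. Thus the $H^2$ rate for homogeneous boundary data [12] extends to equally many noisy boundary observations exactly when $\beta\le2+d/4$.

## 4 Proof Sketch

This section states the intermediate results and explains how they fit together. Complete proofs are in the appendices. The assumptions of Theorem 3.1 give
$$n^{2\epsilon}\le N_2=\bar n^{\frac{d-1}{d-1+2\beta}}\le N_1\le n .\tag{4}$$

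### 4.1 Proof sketch of Theorem 3.1

**Approximation.** We say that $v$ has *cost at most $s$* if it is within $n^{-6}$, in $C^2(\bar\Omega)$, of a depth-$L$ network with the following properties:

- it has at most $s$ nonzero parameters and at most $s$ hidden neurons;
- its output bias is zero;
- its parameters are bounded by $n^{2\epsilon}/2$.

**Proposition 4.1.** *For every $\gamma\in\mathcal G_J$, the function $\mathcal H\gamma$ has cost at most $C_1(D_J+N_2)/\log n$, where $C_1=C_1(\Omega,a,\beta^*,L)$.*

**Proposition 4.2.** *There is a smooth $u_1$ with $\|u_1-u^*\|_{C^2(\bar\Omega)}\le C\delta_1$ such that both $u_1$ and $u_0=u_1-\mathcal H(u_1|_\Gamma)$ have cost at most $CN_1/\log n$.*

At a given scale, the extensions of the boundary basis functions are translates of one boundary-layer profile, up to a smooth remainder. A deep network can store that profile and reuse it. Reusing whole blocks of coefficients then saves a factor $\log n$, which cancels the factor $\log n$ that the prior charges for each weight.

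**Lemma 4.3.** *We have $\log|\mathcal G_J|\le C_0D_J$ with $C_0=C_0(\Omega,\beta^*)$. Every $\gamma\in\mathcal G_J$ satisfies $\|\gamma\|_{C^{r_0}(\Gamma)}\le C\alpha_J2^{Jr_0}$. Moreover, there are $J^*$ and $\gamma^*\in\mathcal G_{J^*}$ with*
$$D_{J^*}\asymp N_2,\qquad\|\gamma^*-g\|_{C^i(\Gamma)}\le C\bar\delta_2\,2^{iJ^*}\quad(i=0,1,2).$$

**Separating the two samples.** A sparse network has many unused neurons, and a second network can be inserted into them.

**Lemma 4.4.** *Let $v$ be the sum or difference of two functions whose costs add up to at most $s$, where $1\le s\le n/2$. There is $C_2=C_2(d,L)$ such that:*

1. *$\Pi_0\big(\|u_\theta-v\|_{C^2(\bar\Omega)}\le n^{-4}\big)\ge n^{-C_2s}$.*
2. *If $F,F'\ge0$ are measurable and $F(u)\le F'(u')$ whenever $\|u'-u-v\|_{C^2(\bar\Omega)}\le n^{-4}$, then*
$$\int_{S\le n/2}F(u_\theta)\,d\Pi_0\le n^{C_2s}\int F'(u_\theta)\,d\Pi_0 .$$

We apply part 2 with $v=\mathcal H(\gamma^*-\gamma)$. This moves the trace from $\gamma$ to $\gamma^*$ and leaves the interior likelihood essentially unchanged. The posterior odds of $\gamma$ against $\gamma^*$ are then bounded using the boundary sample alone.

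Given $\gamma$, the interior residual is controlled by a prior-mass and entropy argument around $u_0+\mathcal H\gamma$. Finally, the smoothness of the codewords upgrades the boundary bound from $L^2$ to $H^{3/2}$, and (1) gives the $H^2$ bound.

### 4.2 Proof sketch of Theorem 3.6

We use an interior packing and a boundary packing, as in [23]. Each is invisible to the other sample. Boundary oscillations at frequency $k$ are larger by a factor $k^{3/2}$ in $H^{3/2}(\Gamma)$ than in $L^2(\Gamma)$, which produces $\delta_3$.

## 5 Conclusion and Discussion

One Bayesian PINN can attain the exact minimax rates in both the PINN-loss and $H^2(\Omega)$, with unequal samples and unknown smoothness.

Theorem 3.1 uses a penalized prior that depends on the sample sizes. We do not know whether it holds without the boundary penalty. The results concern the exact posterior and give no guarantee for sampling algorithms. The third question of [23], adaptation to spatially inhomogeneous Besov solutions, is not addressed here.

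## References

[1] A. Bonito, R. DeVore, G. Petrova, J. W. Siegel. Convergence and error control of consistent PINNs for elliptic PDEs. arXiv:2406.09217.

[2] I. Castillo, J. Rousseau. A Bernstein–von Mises theorem for smooth functionals in semiparametric models. *Ann. Statist.*, 2015.

[3] M. Frazier, B. Jawerth. Decomposition of Besov spaces. *Indiana Univ. Math. J.*, 1985.

[4] C. Gao, H. H. Zhou. Rate exact Bayesian adaptation with modified block priors. *Ann. Statist.*, 2016.

[5] S. Ghosal, J. K. Ghosh, A. van der Vaart. Convergence rates of posterior distributions. *Ann. Statist.*, 2000.

[6] D. Gilbarg, N. Trudinger. *Elliptic Partial Differential Equations of Second Order*. Springer, 2001.

[7] L. Grafakos. *Modern Fourier Analysis*, 3rd ed. Springer, 2014.

[8] M. Hoffmann, J. Rousseau, J. Schmidt-Hieber. On adaptive posterior concentration rates. *Ann. Statist.*, 2015.

[9] L. Hörmander. The boundary problems of physical geodesy. *Arch. Rational Mech. Anal.*, 1976, Appendix A.

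[10] B. Laurent, P. Massart. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.*, 2000.

[11] J.-L. Lions, E. Magenes. *Non-Homogeneous Boundary Value Problems and Applications I*. Springer, 1972.

[12] Y. Lu, H. Chen, J. Lu, L. Ying, J. Blanchet. Machine learning for elliptic PDEs: fast rate generalization bound, neural scaling law and minimax optimality. *ICLR*, 2022.

[13] O. B. Lupanov. A method of circuit synthesis. *Izv. VUZ Radiofizika*, 1958.

[14] J. Müller, M. Zeinhofer. Notes on exact boundary values in residual minimisation. *MSML*, 2022.

[15] E. E. Oguadimma. Operator-split Bayesian learning for elliptic PDEs with unequal interior and boundary data. arXiv:2607.14680.

[16] N. Polson, V. Ročková. Posterior concentration for sparse deep learning. *NeurIPS*, 2018.

[17] M. Raissi, P. Perdikaris, G. E. Karniadakis. Physics-informed neural networks. *J. Comput. Phys.*, 2019.

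[18] M. E. Taylor. *Partial Differential Equations II*. Springer, 2011.

[19] N. Tepakbong, J. Fan, X. Zhou, D.-X. Zhou. $H^2(\Omega)$ a priori error bounds for boundary-adapted PINNs solving elliptic Dirichlet problems. arXiv:2607.19167.

[20] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[21] L. Yang, X. Meng, G. E. Karniadakis. B-PINNs. *J. Comput. Phys.*, 2021.

[22] D. Yarotsky. Quantified advantage of discontinuous weight selection in approximations with deep neural networks. arXiv:1705.01365.

[23] Y. Zhao, Y. Lu. Posterior concentration of Bayesian physics-informed neural networks for elliptic PDEs. *ICML*, 2026. arXiv:2605.08672.

## A Proofs of the results in Section 4

Fix the following quantities. Apart from $\nu$, they depend only on $(d,a,\beta^*)$:
$$q=r_0+7,\quad p=2q+d+4,\quad\eta=\frac{\epsilon}{10d+6},\quad r=3+\lceil2p/\eta\rceil,\quad\nu=\lceil n^\eta\rceil .$$

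### A.1 Circuits

A *circuit* is a directed acyclic graph whose gates compute affine combinations, products of two inputs, or $\sigma_3$. Its *size* is the number of gates and edges. We call it *tame* if its depth is at most $D$ and its coefficients are bounded by $n^D$, for a constant $D=D(d,a,\beta^*)$.

**Lemma A.1.** *Let $L\ge L_0(d,a,\beta^*)$. A tame circuit of size $s$ is computed exactly by a depth-$L$ network with at most $C_Ls$ nonzero parameters and hidden neurons. The network has zero output bias, and its parameters are bounded by $Cn^\epsilon$.*

*Proof.* Write each coefficient as a product of $\lceil D/\epsilon\rceil$ factors bounded by $n^\epsilon$, and apply them successively. Insert copying gates so that edges join consecutive levels and the output is at level $L-1$. These operations multiply the size by a constant. Now use $x^3=\sigma_3(x)-\sigma_3(-x)$ and
$$24xy=(x+y+1)^3-(x+y-1)^3-(x-y+1)^3+(x-y-1)^3,$$
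with $y=1$ for an affine gate. Each gate becomes a fixed linear combination of at most eight neurons. Each edge produces at most 64 weights. ∎

Let $\mathsf b$ be the tensor product of centered cubic B-splines on $\mathbb R^m$. It is supported in $[-2,2]^m$, its integer translates sum to one, and it is computed by a circuit of constant size. The function
$$\mathsf p(x)=\sum_{|l|_\infty\le2}\mathsf b(x-l)$$
equals one on $[-1,1]^m$ and vanishes outside $(-4,4)^m$.

**Lemma A.2.** *Let $m\le2d$. Suppose that either $F$ lies in a fixed bounded set of Schwartz functions on $\mathbb R^m$, or $F$ is supported in a fixed compact set and $\|F\|_{C^r}\le n^p$. Then there is a tame circuit $\tilde F$ of size at most $C\nu^{2m}$, supported in $[-\nu-2,\nu+2]^m$, with $\|F-\tilde F\|_{C^2(\mathbb R^m)}\le n^{-p}$.*

*Proof.* Let $F_l$ be the Taylor polynomial of $F$ of degree $r-1$ at $l/\nu$. Set
$$\tilde F(x)=\sum_{|l|_\infty\le\nu^2}\mathsf b(\nu x-l)F_l(x).$$
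The size and support are as claimed. Taylor's theorem and the bounded overlap of the supports give
$$\|F-\tilde F\|_{C^2}\le C\nu^{2-r}\|F\|_{C^r}+C\nu^2\|F\|_{C^2(|x|_\infty\ge\nu-2)} .$$
Under either hypothesis, both terms are $o(n^{-p})$. ∎

### A.2 Sums of translates

The next proof adapts the caching construction of [22]. We identify $\mathbb Z^{d-1}$ with $\mathbb Z^{d-1}\times\{0\}\subset\mathbb Z^d$.

**Lemma A.3.** *Let $m\in\{d-1,d\}$ and fix $\kappa\in C_c^\infty(\mathbb R^d;[-\frac12,\frac12]^d)$. Let $U$ lie in a fixed bounded set of Schwartz functions on $\mathbb R^d\times\mathbb R^d$. Suppose $2^j\le n$ and $z:\mathbb Z^m\to\mathbb Z$ satisfies $\|z\|_\infty<2^b$, where $b$ is an integer with $1\le b\le q\log_2n$. Then*
$$\sum_{k\in\mathbb Z^m}z_k\,U\big(x,2^j\kappa(x)-k\big)$$
*is within $n^{-q}$, in $C^2(\bar\Omega)$, of a tame circuit of size at most $Cb\,2^{jm}/\log n+n^\epsilon$. Here $C=C(d,a,\beta^*)$.*

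*Proof.* Expand the positive and negative parts of $z$ in binary. This gives $2b$ arrays with values in $\{0,1\}$, with multipliers of total absolute value at most $2n^q$. It suffices to approximate each
$$\sum_{k\in I}U(x,2^j\kappa(x)-k),\qquad I\subset\mathbb Z^m,$$
with error $O(n^{-2q-1})$ and size $C2^{jm}/\log n+C\nu^{5d+2}$. Indeed, $(5d+2)\eta<\epsilon/2$.

*Replacing the smooth functions.* Take $\tilde\kappa$ and $\tilde U$ from Lemma A.2, and make three changes.

- Replace $\kappa$ by $\tilde\kappa$. The function $(x,y)\mapsto\sum_{k\in I}U(x,y-k)$ has bounded $C^3$ norm, so the error is at most $Cn^{3-p}$.
- Remove the indices with $|k|_\infty>2^j+\nu$. Since $|\tilde\kappa|_\infty\le1$ and $U$ decays rapidly, the error is smaller than every power of $n^{-1}$.
- Replace $U$ by $\tilde U$ in the remaining $O(n^d)$ terms. The error is at most $Cn^{d+2-p}$.

The total error is $O(n^{-2q-1})$. It remains to compute $\sum_{k\in I}\tilde U(x,y-k)$ exactly for the truncated set $I$, and then to substitute $y=2^j\tilde\kappa(x)$.

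*Blocks and patterns.* Put $w=\lfloor(\eta\log_2n)^{1/m}\rfloor$ and partition $\mathbb Z^m$ into the blocks $wl+\{0,\dots,w-1\}^m$. At most $C2^{jm}/\log n+C\nu^m$ blocks meet $I$.

The intersection of such a block with $I$ is $wl+\pi$ for a *pattern* $\pi\subset\{0,\dots,w-1\}^m$. There are at most $2^{w^m}\le\nu$ patterns. The function
$$\tilde U_\pi(x,Y)=\sum_{k\in\pi}\tilde U(x,Y-k)$$
has a circuit of size $C\nu^{4d+1}$, and it vanishes for $|Y|_\infty\ge\rho:=2\nu$.

Group the blocks according to their pattern and the residue of $l$ modulo $64\nu$. There are at most $C\nu^{d+1}$ groups. Within a group $\mathcal P$ with pattern $\pi$, the corners $wl$ are at least $32\rho$ apart in the maximum norm. We claim that
$$\sum_{l\in\mathcal P}\tilde U_\pi(x,y-wl)=\Big[\sum_{l\in\mathcal P}\mathsf p\Big(\frac{y-wl}{\rho}\Big)\Big]\,\tilde U_\pi\Big(x,\ y-\sum_{l\in\mathcal P}wl\;\mathsf p\Big(\frac{y-wl}{4\rho}\Big)\Big).\tag{5}$$
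If $y$ is at distance at least $4\rho$ from every corner, both sides vanish. Otherwise exactly one corner $wl$ is within distance $4\rho$, and the inner sum equals $wl$. Both sides then equal $\tilde U_\pi(x,y-wl)$. This proves (5).

The right side of (5) uses one copy of $\tilde U_\pi$ and $O(|\mathcal P|)$ further gates and edges. Summing over the groups gives the required size, with bounded depth and polynomially bounded coefficients. ∎

### A.3 Proof of Proposition 4.1

We first treat a single scale. The expansion in the proof is a two-scale form of the classical Poisson parametrix [18, Chapter 7].

**Lemma A.4.** *Let $z$ be an integer boundary array of level $j$, with $j$, $b$ and $\|z\|_\infty$ bounded as in Lemma A.3. Then $\mathcal HQ_j^\Gamma z$ is within $Cn^{-q}$, in $C^2(\bar\Omega)$, of a tame circuit of size at most*
$$C'\big(b\,2^{j(d-1)}/\log n+n^\epsilon\big),\qquad C'=C'(\Omega,a,\beta^*).$$

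*Proof.* For $j=0$, use (2), extend the function to one with compact support, and apply Lemma A.2. Now let $j\ge1$ and $h=2^{-j}$. By linearity we may consider one chart, with cutoff $\chi$, and work in its coordinates $x=(y,t)$.

Write the principal part of $\mathcal L$ as $-\sum G_{il}(x)\partial_i\partial_l$, with $G$ symmetric. We extend the coefficients smoothly and elliptically across $t=0$. For a function $U(x,Y)$, where $Y=(Y',\tau)$, the chain rule gives
$$\mathcal L\big[U(x,x/h-k)\big]=\big[(h^{-2}\mathcal L_0+h^{-1}\mathcal L_1+\mathcal L_2)U\big](x,x/h-k).$$
Here $\mathcal L_0=-\sum G_{il}(x)\partial_{Y_i}\partial_{Y_l}$. The operators $\mathcal L_1,\mathcal L_2$ differentiate in $(x,Y)$, and their smooth coefficients depend only on $x$.

For $\zeta\in\mathbb R^{d-1}\setminus\{0\}$, put
$$\vartheta=\sum_{l<d}G_{dl}\zeta_l,\qquad\Delta=G_{dd}\sum_{i,l<d}G_{il}\zeta_i\zeta_l-\vartheta^2,\qquad\mu=\frac{\sqrt\Delta+\mathrm i\vartheta}{G_{dd}} .$$
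Ellipticity gives $\Delta\ge c|\zeta|^2$. Let $\mathcal V$ be the space of functions
$$\int P(x,\zeta,\tau)\,e^{\mathrm i\zeta\cdot Y'-\mu(x,\zeta)\tau}\,d\zeta,$$
where $P$ is a polynomial in $\tau$ whose coefficients are smooth and supported in $\operatorname{supp}\chi\times\operatorname{supp}\hat\psi$.

The operators $\mathcal L_1$ and $\mathcal L_2$ preserve $\mathcal V$. The operator $\mathcal L_0$ acts on the amplitude by
$$P\longmapsto2\sqrt\Delta\,\partial_\tau P-G_{dd}\,\partial_\tau^2P .$$
This map is triangular. It is a bijection from the polynomials that vanish at $\tau=0$ onto all polynomials, and its inverse depends smoothly on $(x,\zeta)$.

Let $U_0\in\mathcal V$ have amplitude $(2\pi)^{1-d}\chi(x)\hat\psi(\zeta)$, and let $U_{-1}=0$. Solve successively in $\mathcal V$
$$\mathcal L_0U_i=-\mathcal L_1U_{i-1}-\mathcal L_2U_{i-2},\qquad U_i|_{\tau=0}=0,\qquad1\le i\le r+1 .$$
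Put $U^h=\operatorname{Re}\sum_{i=0}^{r+1}h^iU_i$. Then $U^h|_{\tau=0}=\chi(x)\psi(Y')$, and
$$(h^{-2}\mathcal L_0+h^{-1}\mathcal L_1+\mathcal L_2)U^h=h^r\operatorname{Re}\big(\mathcal L_1U_{r+1}+\mathcal L_2U_r+h\mathcal L_2U_{r+1}\big).\tag{6}$$

On $\tau\ge-1$, each element of $\mathcal V$ decays rapidly in $Y$ together with all its derivatives. This follows from $\operatorname{Re}\mu\ge c$ and integration by parts in $\zeta$. Multiply $U^h$ by a smooth cutoff that equals one for $\tau\ge-\frac12$ and zero for $\tau\le-1$. This changes nothing for $\tau\ge0$, and it places all the $U^h$ in a bounded set of Schwartz functions.

Define
$$v_h(x)=\sum_{k\in\mathbb Z^{d-1}}z_kU^h(x,x/h-k).$$
Its trace on $\Gamma$ is $\chi\,Q_jz$. By (6), $\|\mathcal Lv_h\|_{C^r(\bar\Omega)}\le C\|z\|_\infty$, because each derivative costs at most a factor $h^{-1}$. The remainder $\mathcal H(\chi Q_jz)-v_h$ has zero trace, so (2) bounds its $C^r$ norm by $C\|z\|_\infty\le Cn^q$.

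Return to the original coordinates. Approximate the remainder by Lemma A.2, after extending it to a compactly supported function. Approximate $v_h$ by Lemma A.3, taking for $\kappa$ the chart map multiplied by a cutoff that equals one near $\operatorname{supp}\chi$. Summing over the charts completes the proof. ∎

*Proof of Proposition 4.1.* Apply Lemma A.4 to each $z_j$ with $b=r_0(J-j)+1$. The multipliers $\alpha_J2^{j-J}$ are at most one, and $J\le\log_2n$. Hence the total error is at most $n^{-6}$. Since $d\ge2$,
$$\sum_{j\le J}(1+J-j)2^{j(d-1)}\le CD_J .\tag{7}$$
By (4), we also have $(J+1)n^\epsilon\le N_2/\log n$. Lemma A.1 now gives the result. ∎

### A.4 Proof of Proposition 4.2

Extend $u^*$ to a 1-periodic function with $C^\beta$ norm at most $CK$. By Lemma C.1, $u^*=\sum_jQ_jc_j$ with $\|c_j\|_\infty\le C2^{-j\beta}$. Choose $J$ with $2^{Jd}\asymp N_1$. Round $2^{J\beta}c_j$ toward zero to an integer array $z_j$, and put
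$$u_1=2^{-J\beta}\sum_{j\le J}Q_jz_j .$$
Then
$$\|u_1-u^*\|_{C^2}\le C2^{-J\beta}\sum_{j\le J}2^{2j}+C\sum_{j>J}2^{-j(\beta-2)}\le C\delta_1 .$$

The entries of $z_j$ have at most $C(1+J-j)$ bits, and at most $q\log_2n$ bits. For $j\ge1$, apply Lemma A.3 with $m=d$, with $\kappa(x)=x$ near $\bar\Omega$, and with $U(x,Y)=\chi(x)\psi(Y)$ for a cutoff $\chi$ equal to one near $\bar\Omega$. The term $j=0$ is constant. Summing as in (7), we approximate $u_1$ within $n^{-7}$ by a tame circuit of size $CN_1/\log n$.

It remains to treat $\mathcal H(u_1|_\Gamma)$. We have $\|u_1\|_\infty\le C$ and $\|u_1\|_{C^s}\le C_s2^{Js}$ for every integer $s$. Therefore
$$u_1|_\Gamma=\sum_jQ_j^\Gamma c_j',\qquad\|c_j'\|_\infty\le\min\{C,\ C_s2^{(J-j)s}\}.$$
Put $J'=\lceil J(1+1/d)\rceil$. Then $2^{J'}\le n$ and $2^{J'(d-1)}\le CN_1^{1-1/d^2}$.

The levels $j>J'$ contribute at most $C_s2^{3J'-sJ/d}$ in $C^3(\Gamma)$. By (4), this is at most $n^{-7}$ for a sufficiently large fixed $s$. Rounding the remaining coefficients to multiples of $n^{-10}$ changes the $C^3(\Gamma)$ norm by at most $Cn^{-7}$. By (2), these two changes alter the extension by $O(n^{-7})$ in $C^2(\bar\Omega)$.

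Apply Lemma A.4 to each rounded level, with $b\le q\log_2n$. The resulting circuit has size at most
$$CN_1^{1-1/d^2}+Cn^\epsilon\log n\le N_1/\log n .$$
Subtract it from the circuit for $u_1$, and apply Lemma A.1. ∎

### A.5 Proof of Lemma 4.3

The cardinality bound follows from (7). By Lemma C.1,
$$\|\gamma\|_{C^{r_0}}\le C\alpha_J\sum_{j\le J}2^{(r_0-1)(J-j)}2^{jr_0}\le C\alpha_J2^{Jr_0}.$$

Write $g=\sum_jQ_j^\Gamma c_j$ with $\|c_j\|_\infty\le K'2^{-j\beta}$, where $K'\ge1$ is a constant. Let $J^*$ be the least $J$ with $\alpha_J\ge K'2^{-J\beta}$. Then $D_{J^*}\asymp N_2=o(\bar n)$ and $\alpha_{J^*}\asymp\bar\delta_2$.

Round $2^{J^*-j}c_j/\alpha_{J^*}$ toward zero to obtain $z_j$. Then $\|z_j\|_\infty\le2^{(\beta+1)(J^*-j)}\le2^{r_0(J^*-j)}$. For $i\le2$, the resulting function $\gamma^*$ satisfies
$$\|\gamma^*-g\|_{C^i}\le C\alpha_{J^*}\sum_{j\le J^*}2^{j-J^*}2^{ji}+C\sum_{j>J^*}2^{-j(\beta-i)}\le C\bar\delta_2\,2^{iJ^*}.$$
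In particular $\|\gamma^*\|_\infty\le R$, so $\gamma^*\in\mathcal G_{J^*}$. ∎

### A.6 Proof of Lemma 4.4

Placing the two approximating networks side by side gives a network $w$ with $\|w-v\|_{C^2}\le2n^{-6}$. It has at most $s$ hidden neurons and at most $s$ nonzero parameters.

A *placement* $I$ embeds the hidden neurons of $w$ injectively, layer by layer, into the architecture of $\Pi_0$. There are at most $n^s$ placements. Write $\theta=(\theta_I,\theta_{I^c})$, where $\theta_I$ contains the biases and all incoming and outgoing weights of the selected neurons. The two parts are independent under $\Pi_0$.

Let $E_I$ be the event that $\theta_I$ has the same support as $w$ and agrees with $w$ to within $n^{-C}$ in each coordinate. By Lemma C.2, we can choose $C$ so that $\|u_{(\theta_I,0)}-v\|_{C^2}\le n^{-4}$ on $E_I$. The zero coordinates have joint probability at least $(1-(1+T^2)^{-1})^T\ge\frac12$, and $T\le Cn^2$. Hence $\Pi_0(E_I)\ge n^{-C's}$. Requiring also that $\theta_{I^c}=0$ proves part 1.

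On $E_I$, no nonzero weight connects a selected neuron to an unselected hidden neuron. Thus
$$u_\theta=u_{(\theta_I,0)}+u_{(0,\theta_{I^c})},$$
and so $F(u_{(0,\theta_{I^c})})\le F'(u_\theta)$ on $E_I$. By independence,
$$\int_{\theta_I=0}F(u_\theta)\,d\Pi_0\le\int F(u_{(0,\theta_{I^c})})\,d\Pi_0\le n^{C's}\int F'(u_\theta)\,d\Pi_0 .$$
If $S(\theta)\le n/2$, each hidden layer has at least $n/2\ge s$ neurons that touch no nonzero parameter. Then $\theta_I=0$ for some placement. Summing over the placements proves part 2. ∎

## B Proofs of the main results

### B.1 Proof of Theorem 3.1

Put
$$F_\gamma(u)=e^{\ell_1(\mathcal Lu)+\ell_2(u|_\Gamma)-P_\gamma(u)},\qquad Z_\gamma=\int F_\gamma(u_\theta)\,d\Pi_0 .$$
The posterior normalizing constant is $Z=\sum_{J,\gamma}e^{-\Lambda\omega D_J}Z_\gamma$. We take $\Lambda_0=C_1C_2+3C_0+4$.

Let $\bar f=\mathcal Lu_0=\mathcal Lu_1$, so that $\|\bar f-f\|_\infty\le C\delta_1$. By Lemma C.3, the following hold with probability at least $1-Ce^{-N_2}$:

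- the conclusions of Lemma C.3(a);
- $\ell_1(\bar f)\ge-CN_1$ and $\ell_2(\gamma^*)\ge-C\omega N_2$;
- for all $J$ and all $\gamma\in\mathcal G_J$,
$$\ell_2(\gamma)\le-cn_2\|\gamma-g\|_{L^2(\Gamma)}^2+2(C_0+1)D_J+2N_2 .\tag{8}$$

For (8), use Lemma C.3(b) with $t=(C_0+1)D_J+N_2$ and take a union bound. We work on this event from now on.

**Step 1: lower bounds on the evidence.** The function $u_0+\mathcal H\gamma$ has source $\bar f$ and trace $\gamma$. On its $n^{-4}$-neighborhood in $C^2(\bar\Omega)$, we have $P_\gamma\le C/n$, and the log-likelihood is within $C$ of $\ell_1(\bar f)+\ell_2(\gamma)$. Propositions 4.1 and 4.2 and Lemma 4.4(1) therefore give
$$Z_\gamma\ge\exp\{\ell_2(\gamma)-C(N_1+D_J)\}.\tag{9}$$
Taking $\gamma=\gamma^*$ and using $\omega N_2=n_2\bar\delta_2^2\le n$, we obtain $Z\ge e^{-Cn}$.

**Step 2: removing dense networks and large penalties.** Define
$$\mathcal A_\gamma=\{\theta:S(\theta)\le n/2,\ P_\gamma(u_\theta)\le n^2\}.$$
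A union bound over supports gives $\Pi_0(S\ge s)\le T^{-s}\le n^{-s}$. We also have $\ell_1+\ell_2\le2n$ and $\sum_J|\mathcal G_J|e^{-\Lambda\omega D_J}\le1$. Hence
$$\Pi(\theta\notin\mathcal A_\gamma\mid\mathcal D)\le e^{Cn}\big(n^{-n/2}+e^{-n^2}\big)\le e^{-n}.$$
Whenever $P_\gamma(u)\le n^2$, we have
$$\|u-\gamma\|_{C^2(\Gamma)}\le1/n,\qquad\|\mathcal Lu\|_\infty\le R+1/n,\qquad|\ell_2(u|_\Gamma)-\ell_2(\gamma)|\le C.$$

**Step 3: the boundary residual.** Fix $\gamma\in\mathcal G_J$ and let $v=\mathcal H\gamma^*-\mathcal H\gamma$. Suppose that $P_\gamma(u)\le n^2$ and $\|u'-u-v\|_{C^2(\bar\Omega)}\le n^{-4}$. Since $\mathcal Lv=0$ and $v|_\Gamma=\gamma^*-\gamma$,
$$\|\mathcal Lu'-\mathcal Lu\|_\infty+\|(u'-\gamma^*)-(u-\gamma)\|_{C^2(\Gamma)}\le Cn^{-4}.$$
It follows that each of the quantities
$$|P_{\gamma^*}(u')-P_\gamma(u)|,\qquad|\ell_1(\mathcal Lu')-\ell_1(\mathcal Lu)|,\qquad|\ell_2(u'|_\Gamma)-\ell_2(\gamma^*)|$$
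is at most $C$. Consequently,
$$F_\gamma(u)\le e^{C+\ell_2(\gamma)-\ell_2(\gamma^*)}F_{\gamma^*}(u').$$

By Proposition 4.1, the two terms of $v$ have total cost at most $(C_1D_J+CN_2)/\log n$, which is less than $n/2$. Apply Lemma 4.4(2) with $F=F_\gamma\mathbf 1\{P_\gamma\le n^2\}$. This gives
$$\int_{\mathcal A_\gamma}F_\gamma(u_\theta)\,d\Pi_0\le\exp\{C_1C_2D_J+CN_2+\ell_2(\gamma)-\ell_2(\gamma^*)\}\,Z_{\gamma^*}.$$
Multiply by $e^{-\Lambda\omega D_J}$ and divide by $Z\ge e^{-\Lambda\omega D_{J^*}}Z_{\gamma^*}$. The factor $Z_{\gamma^*}$, which contains all the interior data, cancels. By (8) and the choice of $\Lambda_0$,
$$\Pi(\mathcal A_\gamma\times\{(J,\gamma)\}\mid\mathcal D)\le e^{-(C_0+1)D_J}\exp\big\{-\omega D_J-cn_2\|\gamma-g\|_{L^2(\Gamma)}^2+C\omega N_2\big\}.$$
The first factor sums to at most one over all $(J,\gamma)$, and $n_2\bar\delta_2^2=\omega N_2$. Thus, for a sufficiently large constant $M_1$, the posterior mass outside
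$$D_J\le M_1N_2,\qquad\|\gamma-g\|_{L^2(\Gamma)}\le M_1\bar\delta_2$$
is at most $e^{-N_2}+e^{-n}$. Call the pairs $(J,\gamma)$ that satisfy these two bounds *retained*.

**Step 4: the interior residual and the sparsity.** For retained pairs, (4) and (9) give $Z_\gamma\ge e^{\ell_2(\gamma)-C_3N_1}$ for a constant $C_3$. Put $s_n=(C_3+2)N_1/\log n$. Since $\mathbb Ee^{\ell_1(\phi)}=1$, Fubini's theorem and Markov's inequality show that, with probability at least $1-e^{-N_1}$,
$$\int_{S>s_n}e^{\ell_1(\mathcal Lu_\theta)}\,d\Pi_0\le e^{-(C_3+1)N_1}.$$

Next consider the class
$$\mathcal B=\big\{\mathcal Lu_\theta:\ S(\theta)\le s_n,\ \|\mathcal Lu_\theta\|_\infty\le R+1,\ \|\mathcal Lu_\theta-f\|_{L^2(\Omega)}>M_2\delta_1\big\}.$$
By Lemma C.2, it has a $1/n$-net in the supremum norm with at most $n^{Cs_n}=e^{CN_1}$ points, all belonging to $\mathcal B$. The constant $C$ does not depend on $M_2$. Apply Lemma C.3(b) to the net and Lemma C.3(a) between its points. With probability at least $1-e^{-N_1}$,
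$$\sup_{\phi\in\mathcal B}\ell_1(\phi)\le(-cM_2^2+C)N_1\le-(C_3+1)N_1,$$
provided $M_2$ is large enough.

On $\mathcal A_\gamma$ we have $F_\gamma(u_\theta)\le e^{C+\ell_2(\gamma)}e^{\ell_1(\mathcal Lu_\theta)}$. Conditionally on any retained pair, the posterior mass of
$$\mathcal A_\gamma\cap\big\{S>s_n\ \text{ or }\ \|\mathcal Lu_\theta-f\|_{L^2(\Omega)}>M_2\delta_1\big\}$$
is therefore at most $Ce^{-N_1}$. The data events used in this step do not depend on $(J,\gamma)$, so we may average over the retained pairs. Together with Steps 2 and 3, this proves the first three bounds of the theorem.

**Step 5: the $H^2$ error.** Let $k_n=\bar n^{1/(d-1+2\beta)}$. Then $2^{J^*}\asymp k_n$, $\bar\delta_2=k_n^{-\beta}$ and $\bar\delta_3=k_n^{3/2-\beta}$. For a retained pair, Lemma 4.3 gives
$$\|\gamma-\gamma^*\|_{L^2(\Gamma)}\le C\bar\delta_2,\qquad\|\gamma-\gamma^*\|_{H^{r_0}(\Gamma)}\le C\bar\delta_2k_n^{r_0}.$$
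Interpolation yields $\|\gamma-\gamma^*\|_{H^2(\Gamma)}\le C\bar\delta_2k_n^2$. For $\theta\in\mathcal A_\gamma$, Lemma 4.3 and Step 2 then give
$$\|u_\theta-g\|_{L^2(\Gamma)}\le C\bar\delta_2,\qquad\|u_\theta-g\|_{H^2(\Gamma)}\le C\bar\delta_2k_n^2 .$$
A second interpolation gives $\|u_\theta-g\|_{H^{3/2}(\Gamma)}\le C\bar\delta_3$. By (1),
$$\|u_\theta-u^*\|_{H^2(\Omega)}\le C(\delta_1+\bar\delta_3).$$

If $\bar n=n_2$, both boxed bounds follow. Otherwise $\bar n=n_1^{d/(d-1)}$, and
$$\bar\delta_2\le\bar\delta_3\le\delta_1 .\tag{10}$$
Indeed, with $s=\beta-2$, the second inequality in (10) follows from
$$d(s+\tfrac12)(d+2s)-(d-1)s(d+3+2s)=2(s-\tfrac d4)^2+3s+\tfrac38d^2>0 .$$
The boxed bounds therefore hold in this case too. The total expected exceptional mass is at most $Ce^{-N_2}\le e^{-n^\epsilon}$. ∎

### B.2 Proof of Corollary 3.2

By Lemma C.2, every network in the support of $\Pi_0$ has $C^2$ norm at most $n^C$. The exceptional set in Theorem 3.1 thus contributes at most $n^Ce^{-n^\epsilon}$ to the expected posterior average of either squared loss. Both losses are convex, so Jensen's inequality gives the result. ∎

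### B.3 Proof of Theorem 3.3

In this proof, all integrals are taken against the unconditioned prior and restricted to $\|\mathcal Lu\|_\infty\le R$. The conditioning constant cancels in the posterior.

*Evidence.* Proposition 4.2 gives a network approximating $u_1$ with at most $s=\lceil CN_1/\log n\rceil$ nonzero parameters and hidden neurons. Its parameters are bounded by $N_1/2$. Consider the event that $W=s$, that $B\in[N_1,N_1+1]$, and that $\theta$ has the support of this network and matches its parameters to within $n^{-C}$. This event has prior probability at least
$$c\,(s!)^{-1}e^{-N_1}n^{-C's}\ge e^{-CN_1}.$$
On it, the clipping is inactive, $\|\mathcal Lu\|_\infty\le R$, and $\|u-u_1\|_{C^2}\le n^{-4}$. Apply Lemma C.3(a) and (c) to $\mathcal Lu_1$ and $u_1|_\Gamma$. The evidence is then at least $e^{-C_4N_1}$, with probability at least $1-Ce^{-N_1}$.

*Sieve.* Let $s_n=M'N_1/\log n$ and take the sieve $\{W\le s_n,\ S\le s_n,\ B\le M'N_1\}$. Given $W$, the probability that $S>s_n$ is zero if $T\le s_n$, and is at most $T^{-s_n}\le s_n^{-s_n}$ otherwise. The complement of the sieve therefore has prior mass at most
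$$Cs_n^{-s_n/2}+e^{-M'N_1}\le e^{-(C_4+2)N_1}$$
for large $M'$, since $\log s_n\ge\epsilon\log n$. By Markov's inequality, its unnormalized posterior mass is at most $e^{-(C_4+1)N_1}$, with probability at least $1-e^{-N_1}$.

*Entropy.* By Lemma C.2, the restricted sieve has a $1/n$-net in $C^2(\bar\Omega)$ with at most $e^{CN_1}$ points. Its sources and traces are uniformly bounded. Apply Lemma C.3(a) and (b) to both samples. With probability at least $1-Ce^{-N_1}$, we have throughout the restricted sieve
$$\ell_1(\mathcal Lu)+\ell_2(u|_\Gamma)\le-cn\,\mathcal E(u)+CN_1 .$$
For large $M$, the right side is at most $-(C_4+1)N_1$ whenever $\mathcal E(u)>M\delta_1^2$. Dividing by the evidence proves the theorem. ∎

### B.4 Proof of Theorem 3.6

For $m\in\{d-1,d\}$, fix a nonzero $\phi\in C_c^\infty((0,1)^m)$. For a large integer $k$ and a small constant $w>0$, put
$$v_\tau(x)=wk^{-\beta}\sum_{l\in\{0,\dots,k-1\}^m}\tau_l\,\phi(kx-l),\qquad\tau_l\in\{0,1\}.$$
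The Varshamov–Gilbert lemma [20, Lemma 2.9] provides at least $2^{k^m/8}$ vectors $\tau$ at mutual Hamming distance at least $k^m/8$. For distinct vectors in this family,
$$\|v_\tau-v_{\tau'}\|_{H^i}\asymp wk^{i-\beta}\quad(i=0,1,2),\qquad\|v_\tau\|_{C^s}\le C_swk^{s-\beta}.$$

*Interior packing.* Take $m=d$ and transplant $v_\tau$ to a fixed cube compactly contained in $\Omega$. For small $w$, these functions belong to $\mathcal U_\beta$. Their traces vanish, so the Kullback–Leibler divergences between the data laws are at most $Cn_1w^2k^{4-2\beta}$. For $k\asymp n_1^{1/(d+2\beta-4)}$, this is at most $Cw^2k^d$. The functions are $cw\delta_1$-separated in $H^2(\Omega)$.

*Boundary packing.* Take $m=d-1$, transplant $v_\tau$ to a coordinate patch of $\Gamma$, and put $u_\tau=\mathcal Hv_\tau$. Choose a small $\varsigma>0$ such that $\beta\pm\varsigma$ are nonintegers larger than two. By (2), $\|u_\tau\|_{C^{\beta\pm\varsigma}}\le Cwk^{\pm\varsigma}$. Interpolation of Hölder norms [9] gives $\|u_\tau\|_{C^\beta}\le Cw\le K$.

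The sources vanish, so the divergences are at most $Cn_2w^2k^{-2\beta}$. For $k\asymp n_2^{1/(d-1+2\beta)}$, this is at most $Cw^2k^{d-1}$. With $v=v_\tau-v_{\tau'}$, the trace theorem and interpolation give
$$\|u_\tau-u_{\tau'}\|_{H^2(\Omega)}\ge c\|v\|_{H^{3/2}(\Gamma)}\ge c\,\frac{\|v\|_{H^1(\Gamma)}^{3/2}}{\|v\|_{L^2(\Gamma)}^{1/2}}\ge cwk^{3/2-\beta}\asymp w\delta_3 .$$

In both cases, a small $w$ makes the divergences a small fraction of the logarithm of the number of hypotheses. Fano's inequality gives the lower bounds $c\delta_1^2$ and $c\delta_3^2$. Their maximum is at least half their sum. ∎

## C Auxiliary tools

The first lemma is a periodic form of the Frazier–Jawerth decomposition [3].

**Lemma C.1.** *For every integer $i\ge0$, we have $\|Q_jc\|_{C^i}\le C_i2^{ji}\|c\|_\infty$. Every 1-periodic $v\in C^s$, $s>0$, can be written as $\sum_jQ_jc_j$ with*
$$\|c_j\|_\infty\le C_s2^{-js}\|v\|_{C^s},$$
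*where the arrays $c_j$ do not depend on $s$. The same statements hold on $\Gamma$ with $Q_j^\Gamma$.*

*Proof.* The first bound follows from the decay of $\psi$ and its derivatives. For the second, take the Littlewood–Paley decomposition $v=\sum_{j\ge0}v_j$. Here $v_0$ is the mean, and $v_j$ has spectrum in $\{2^{j-2}\le|\zeta|\le2^j\}$ for $j\ge1$. It satisfies $\|v_j\|_\infty\le C_s2^{-js}\|v\|_{C^s}$ [7].

Poisson summation gives $\sum_ke^{\mathrm i\zeta\cdot k}\psi(y-k)=e^{\mathrm i\zeta\cdot y}$ for $\frac14\le|\zeta|\le1$. Hence $v_j=Q_jc_j$ with $c_{j,k}=v_j(2^{-j}k)$. On $\Gamma$, write $v=\sum_i\chi_i(\chi_iv)$ and expand the periodization of each $\chi_iv$ in its chart. ∎

**Lemma C.2.** *For depth-$L$ networks of width at most $n$ with parameters in $[-n,n]$, there is $C=C(d,L)$ such that*
$$\|u_\theta\|_{C^2(\bar\Omega)}\le n^C,\qquad\|u_\theta-u_{\theta'}\|_{C^2(\bar\Omega)}\le n^C\|\theta-\theta'\|_\infty .$$
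*Consequently, for $s\ge1$, any collection of such networks with $S\le s$ has a $1/n$-net of at most $n^{C's}$ of its own members. Analogous bounds hold after composition with a fixed bounded cubic spline.*

*Proof.* On $[-t,t]$, the functions $\sigma_3,\sigma_3',\sigma_3''$ and their Lipschitz constants are bounded by $C(1+t)^3$. The chain rule and induction over the layers give the two displayed bounds, and the same argument applies to the spline. For the net, choose the width and the support, and then a grid of mesh $n^{-C-1}/2$ for the nonzero parameters. Select one member of the collection from each occupied cell. ∎

**Lemma C.3.** *Write $\phi_1^*=f$ and $\phi_2^*=g$. Let $\phi,\phi'$ be bounded by a fixed constant, and let $i\in\{1,2\}$.*

*(a) With probability at least $1-e^{-cn}$, we have $\ell_1+\ell_2\le2n$ for all arguments and, simultaneously for all such $\phi,\phi'$,*
$$|\ell_i(\phi)-\ell_i(\phi')|\le Cn\|\phi-\phi'\|_\infty .$$

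*(b) For fixed $\phi$ and $t>0$,*
$$\mathbb P\big(\ell_i(\phi)>-cn_i\|\phi-\phi_i^*\|_{L^2}^2+2t\big)\le e^{-t}.$$

*(c) For fixed $\phi$ with $\|\phi-\phi_i^*\|_\infty\le\delta$,*
$$\mathbb P\big(\ell_i(\phi)<-2n_i\delta^2\big)\le e^{-n_i\delta^2}.$$

*Proof.* (a) By the chi-squared tail bound [10], the sum of all squared errors is at most $4n$ with probability at least $1-e^{-cn}$. Completing the square gives the first claim, and the Cauchy–Schwarz inequality gives the second.

(b) Put $h=\phi-\phi_i^*$ and let $X$ be a design point of sample $i$. Integrating over the Gaussian errors gives
$$\mathbb Ee^{\ell_i(\phi)/2}=\big(\mathbb Ee^{-h(X)^2/8}\big)^{n_i}\le e^{-c'n_i\|h\|_{L^2}^2},$$
where the inequality uses the boundedness of $h$. Now apply Markov's inequality.

(c) Given the design, $\ell_i(\phi)$ is Gaussian with variance $v\le n_i\delta^2$ and mean $-v/2$. The claim follows from the Gaussian tail bound. ∎
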